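\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\wel}{\mathrm{Wel}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\var}{\mathrm{Var}}

\title{Confidential Appraisals Make Auctions\\ Nearly Efficient under Aftermarkets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bidders who expect to trade after an auction may speculate or hold back, and much of the welfare can be lost as a result. Babaioff, Immorlica, Li and Lucier showed that smooth auctions limit this loss: with decreasing marginal values, the discriminatory auction keeps a $1-1/e$ fraction of the optimum. We show that almost nothing need be lost if the seller can keep part of the bidding confidential. For every $\epsilon>0$ we give a prior-free auction that obtains a $1-\epsilon$ fraction of the optimal welfare in every Bayes--Nash equilibrium, under every voluntary and unsubsidized aftermarket for the goods sold. Bidders are risk neutral and have private values on a known finite grid. Their values may be correlated and may have arbitrary complementarities. The auction is a Vickrey auction in which each bidder also submits a confidential appraisal, and in which bids are occasionally and secretly replaced by random decoys. With small probability the sale is cancelled and money is paid to or collected from the bidders. A variant secures both the optimal welfare and the truthful Vickrey revenue, in expectation and up to any additive error. Confidentiality cannot be dropped. If all valuations and actions are disclosed, no finite prior-free combinatorial auction guarantees more than an $O(1/\sqrt n)$ fraction of the optimum with $n$ bidders.
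\end{abstract}

\section{Introduction}\label{sec:intro}

The Vickrey auction allocates efficiently when bidders report their values, and it needs no information about how those values are distributed. The reason to expect truthful reports is that they are a dominant strategy. That reason disappears once winners can resell. A bidder with no use for the goods may bid high in order to resell them, and a bidder who needs them may bid low and buy later. Such behavior can be an equilibrium, and the later trade need not repair the damage~\cite{GT06,GTZ09}.

Babaioff, Immorlica, Li and Lucier~\cite{BILL} asked for auctions that perform well at \emph{every} equilibrium when followed by an aftermarket that the seller neither controls nor knows. They proved that guarantees obtained from smoothness or from balanced prices survive any such aftermarket. These guarantees give up a constant fraction of the welfare, and much more when goods are complements. Is this loss the unavoidable cost of an unknown aftermarket, or can a seller who knows neither the prior nor the aftermarket still allocate efficiently?

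\paragraph{Application: Emission Allowances.}
The motivating case in~\cite{BILL} is the sale of carbon allowances, where a government auctions $m$ identical units that firms then trade among themselves. There, the uniform-price auction can lose a factor $\Omega(\log m)$. A reserve price computed from an independent prior restores half of the optimum, and the discriminatory auction guarantees $1-1/e$ with no prior. Both guarantees are for decreasing marginal values. Allowance auctions are also required to be transparent. Our results show that what the seller discloses can decide how much efficiency is attainable.

\paragraph{A Model of Aftermarkets and Disclosure.}
We use the combined market of~\cite{BILL}. Risk-neutral bidders with private values take part in an auction and then in a \emph{trade mechanism}. This is any mechanism for reallocating the goods sold that needs no subsidy and lets each bidder opt out. Between the two stages, bidders see the allocation and their own payments, and they may receive further signals. We take values to be whole multiples of a currency unit, up to a known bound. An auction is \emph{prior-free} if it depends only on this bound and on the set of feasible allocations.

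\paragraph{Full Disclosure Defeats Every Auction.}
Suppose first that everything is revealed after the auction. The aftermarket can then reward bidders for having bid in a particular way, and it can pay for these rewards out of the gains from trade that the resulting misallocation creates. No choice of auction rules prevents this.

\medskip\noindent\textbf{Theorem} (informal).
Suppose all valuations and auction actions are disclosed before the aftermarket. There are combinatorial markets with $n$ single-minded bidders in which every finite prior-free auction has, for some independent prior and some trade mechanism, a perfect Bayesian equilibrium with an $O(1/\sqrt n)$ fraction of the optimal welfare.

\paragraph{An Auction with Confidential Appraisals.}
Our main result is that a limited amount of secrecy removes almost the entire loss. In the \emph{appraisal auction}, each bidder submits two valuations, a bid and an appraisal. Most of the time the seller runs the Vickrey auction on the bids. Occasionally the seller tests a bidder by secretly entering a random decoy in place of her bid. Occasionally the seller cancels the sale and settles a set of corrective payments.

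\medskip\noindent\textbf{Theorem} (informal).
Fix $\epsilon>0$ and suppose that, whenever goods are sold, the seller keeps confidential the appraisals, who was tested, and the bids that were replaced. Then for every prior over private values on the grid and every trade mechanism, every Bayes--Nash equilibrium of the appraisal auction followed by that mechanism obtains a $1-\epsilon$ fraction of the optimal welfare.
\medskip

The auction is prior-free, values may be correlated, and valuations need not be submodular or subadditive. The aftermarket may learn every bidder's type and the whole profile of bids that was entered. Every bidder has an action under which she never pays anything.

The difficulty is that an aftermarket leaves the seller no direct way to measure consumption values. A random posted price measures what the goods are worth including resale. Moreover, if the aftermarket can recognize such a test, it can offer generous terms after a test and poor terms after an ordinary sale, so the measurement says nothing about the ordinary sale.

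We therefore do not try to measure consumption values. The decoys make each bidder choose an appraisal with two weaker properties. It is at least her consumption value. It is also safe to bid: if she bid it and paid it in full, she would almost break even after the aftermarket. Safety holds because nobody else can tell that bid from a decoy.

The corrective payments then use each appraisal only to set \emph{other} bidders' prices. In effect, a bidder pays her bid less a Vickrey discount, computed against the appraisals of the bidders before her and the bids of those after her. When we add up the conditions that no bidder prefers to bid her appraisal, the sum telescopes. What remains is the optimal welfare for the appraisals, which is at least the true optimum.

\paragraph{Protecting Revenue.}
Corrective payments may flow to the bidders, so one might suspect that efficiency is being bought with subsidies. A small change to the discounts rules this out in expectation. It also stops bidders from using resale to collude on low prices.

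\medskip\noindent\textbf{Theorem} (informal).
Under the same assumptions, for every $\eta>0$ there is a prior-free auction in which every Bayes--Nash equilibrium has expected welfare within $\eta$ of the optimum, and expected net revenue at least that of the truthful Vickrey auction less $\eta$.
\medskip

These are results about what is possible at exact equilibrium. Unlike the smoothness theorem of~\cite{BILL}, they need confidentiality. They also rely on risk neutrality, on a seller who can commit to randomize and to cancel, and on some very small strict incentives. Section~\ref{sec:application} gives the magnitudes.

\subsection{Additional Related Work}

\paragraph{Auctions with Resale.}
Garratt and Tr\"oger~\cite{GT06} construct speculative equilibria of second-price auctions, and Garratt, Tr\"oger and Zheng~\cite{GTZ09} show that resale supports tacit collusion. Hafalir and Krishna~\cite{HK08} analyze first-price auctions with resale. Carroll and Segal~\cite{CS19}, building on Ausubel and Cramton~\cite{AC04}, maximize revenue against an unknown resale procedure. In their auction truthful bidding remains one equilibrium under every such procedure, whereas our guarantees concern all equilibria. Dworczak~\cite{D20} designs allocation and disclosure rules for a known aftermarket.

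\paragraph{Price of Anarchy.}
The closest work is~\cite{BILL}, which builds on smoothness~\cite{ST13,KMST13} and balanced prices~\cite{DFKL20}. Hartline~\cite{H26} surveys this style of analysis, including the large losses of pay-as-bid auctions with complements. Sharper bounds are known for first-price auctions with independent values and no aftermarket, both for one item~\cite{JL22} and, under a density condition, for large supply~\cite{HSV26}. Our guarantee cannot follow from the smoothness theorem of~\cite{BILL}, since that theorem also applies under full disclosure. Our negative result uses cross-intersecting partitions, as in Nisan~\cite{N02}, and compares correlated with independent draws, as in the correlation gap~\cite{ADSY10}.

\paragraph{Implementation and Collusion.}
The appraisal auction draws on several older ideas. Eliciting a value by a random price goes back to Becker, DeGroot and Marschak~\cite{BDM64}. Using a rare lottery to discipline all equilibria is the basis of virtual implementation~\cite{AM92,BM09}, where the designer's outcome is final. Mezzetti~\cite{M04} uses a second report that affects only the other agents' transfers. Charging agents one at a time for their externalities appears in Cr\'emer and Riordan~\cite{CR85} and in the collusion-resistant mechanisms of Safronov~\cite{S18} and Cs\'oka et al.~\cite{CLRT}. Those mechanisms, like that of Che and Kim~\cite{CK06}, are built from a known prior. Secret tests appear in Rahman~\cite{R12}, and Chassang and Padr\'o i Miquel~\cite{CP19} garble reports to protect the sender from retaliation. What is new here is the use of decoy bids to obtain a report that is both above the consumption value and safe against an unknown aftermarket, and the proof that such a report suffices for efficiency.

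\section{Preliminaries}\label{sec:prelim}

\subsection{The Allocation Problem}

There are $n$ bidders and a finite set $\X$ of feasible allocations $x=(x_1,\dots,x_n)$. It contains the empty allocation and at least one other. Let $X_i$ be the set of bundles that bidder $i$ receives in some feasible allocation, and let $L=\max_i|X_i|-1$. For example, $L=m$ in an auction of $m$ identical units.

Fix an integer $H\ge1$. Let $V_i$ be the set of all functions $v_i:X_i\to\{0,1,\dots,H\}$ with $v_i(\emptyset)=0$. Bidder $i$ has a private type $\theta_i$, which determines her consumption valuation $v_i\in V_i$ and may carry other information. The type profile $\theta$ is drawn from an arbitrary joint distribution, the \emph{prior}. Bidders maximize expected value minus payments.

For a profile $t\in\prod_iV_i$, let $x(t)$ maximize $\sum_it_i(x_i)$ over $\X$, with ties broken by a fixed rule. Write
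\[
W(t)=\sum_it_i(x_i(t)),\qquad
\Delta_i(t)=W(t)-W(0,t_{-i}),\qquad
R(t)=W(t)-\sum_i\Delta_i(t).
\]
The function $W$ is nondecreasing, and
\begin{equation}\label{eq:discount}
0\le\Delta_i(t)\le t_i(x_i(t)).
\end{equation}
On bids $t$, the Vickrey auction chooses $x(t)$ and charges bidder $i$ her bid $t_i(x_i(t))$ less the \emph{discount} $\Delta_i(t)$. Its revenue is $R(t)\ge0$. The optimal expected welfare is $\opt=\E[W(v)]$.

\subsection{Mechanisms}

\paragraph{Auctions.}
An auction maps the bidders' actions to a lottery over allocations and payments. We go beyond the formats in~\cite{BILL} in two ways. Payments may be negative, and the seller may put a private question to a bidder, in which case her action includes her planned answers. An auction is \emph{finite} if its action sets are finite. It has \emph{free exit} if each bidder has an action under which her payment is always zero. We say that there is a \emph{sale} if the auction's allocation is not the empty one.

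\paragraph{Secondary Markets.}
The aftermarket takes the auction's allocation $x$ and one action from each bidder. It returns a possibly random final allocation $x'\in\X$ and payments $\pi_1,\dots,\pi_n$. An action may be a strategy in a game with many rounds. We assume that the payments are bounded, so that expectations exist. The seller need not know the bound.

\begin{definition}\label{def:trade}
An aftermarket is a \emph{trade mechanism} if it satisfies the following conditions, the first two in expectation over its own randomness.
\begin{enumerate}
\item \emph{Voluntary participation.} For every $i$, $v_i$ and $x$, bidder $i$ has an opt-out action that ensures $v_i(x_i')-\pi_i\ge v_i(x_i)$ whatever the others do.
\item \emph{Weak budget balance.} For every $x$ and every action profile, $\sum_i\pi_i\ge0$.
\item \emph{No goods without a sale.} If $x$ is empty, then so is $x'$.
\end{enumerate}
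\end{definition}

The first two conditions are those of~\cite{BILL}. The third records that bidders cannot obtain goods from one another when the seller has kept them all.

\subsection{The Combined Market}

First the auction is run. Each bidder then observes the allocation, her own payment, her own exchanges with the seller, and a signal. The signals are drawn by a \emph{signaling protocol}, which may in general depend on the types and on everything that happened in the auction. Finally the trade mechanism is run.

A \emph{plan} for a bidder consists of an auction action and a rule that maps her observations to an aftermarket action. We regard any private randomization as part of $\theta_i$. In a Bayes--Nash equilibrium (BNE), almost every type of every bidder uses a plan that maximizes her conditional expected payoff. Every perfect Bayesian equilibrium is a BNE. We write $\wel=\E[\sum_iv_i(x_i')]$ for the expected final welfare and $\rev$ for the seller's expected net receipts.

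\section{Welfare Loss under Full Disclosure}\label{sec:lower}

The \emph{full disclosure} protocol announces all valuations and all auction actions. In this section we show that under it no auction has a constant guarantee. The auction may randomize, withhold goods and pay subsidies.

\begin{theorem}\label{thm:lower}
For every integer $\ell\ge4$ there is a combinatorial allocation problem with $n=\ell^2+1$ and $H=\ell$ with the following property. For every finite auction there are an independent prior over single-minded valuations, a trade mechanism, and a perfect Bayesian equilibrium under full disclosure in which $\wel\le(26/\ell)\,\opt$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses the following market.

\begin{example}\label{ex:partitions}
Let $k=\ell^2$ and $D=k^2$. The items are the functions $f:[D]\to[k]$. Bidder $0$ has value $\ell$ for the set of all items, and value $0$ for any other set. Each bidder $i\in[k]$ has a \emph{label} $d\in[D]$. She has value $1$ if her bundle contains $S_{i,d}=\{f:f(d)=i\}$, in which case we call her \emph{satisfied}, and value $0$ otherwise. Sets with the same label are disjoint, and sets with different labels intersect. So a group of bidders in $[k]$ can be satisfied together exactly when they share a label.
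\end{example}

\paragraph{Discussion.}
If the labels are independent and uniform, few small bidders can be satisfied together, so a good auction must often sell to bidder $0$. If nearly all the labels agree, selling to bidder $0$ wastes almost all the welfare. We let the bidders in the second market imitate an equilibrium of the first. The imitation costs them only a constant in total. An aftermarket that observes their actions can repay this cost exactly, by occasionally reselling bidder $0$'s items.

\section{Efficiency via Confidential Appraisals}\label{sec:main}

The equilibrium above depends on the aftermarket verifying what each bidder did. We now give an auction that withholds some of this information.

\subsection{The Appraisal Auction}

Fix $\epsilon\in(0,1)$ and set
\[
\delta=\frac{\epsilon}{2(n+1)},\qquad
\rho=(1-\delta)^{n+1}\ge1-\frac\epsilon2,\qquad
q=\frac{\delta(1-\delta)}{(H+1)^L},\qquad
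\beta=\frac{\epsilon q}{2nL}.
\]
Given bids $b$ and appraisals $a$, define the hybrid profiles
\[
h^i=(a_1,\dots,a_{i-1},b_i,\dots,b_n),\qquad i=1,\dots,n+1,
\]
so that $h^1=b$ and $h^{n+1}=a$. The \emph{rebate} of bidder $i$ is her Vickrey discount in her own hybrid:
\begin{equation}\label{eq:rebate}
r_i(b;a_{-i})=\Delta_i(h^i).
\end{equation}
It does not depend on her own appraisal.

\begin{definition}\label{def:auction}
The \emph{appraisal auction} proceeds as follows. The seller's random choices are independent of one another and of the types and reports.
\begin{enumerate}
\item Each bidder $i$ submits a \emph{bid} $b_i\in V_i$ and an \emph{appraisal} $a_i\in V_i$.
\item With probability $\delta$ there is an \emph{audit}. Nothing is sold, and the auction ends with each bidder $i$ receiving the possibly negative amount
\[
\frac1\delta\Big[\rho\big(r_i(b;a_{-i})-\Delta_i(b)\big)+\beta\sum_{S\in X_i}a_i(S)\Big].
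\]
\item Otherwise each bidder is \emph{tested} with probability $\delta$. The \emph{entered bid} $\tilde b_i$ is $b_i$ if $i$ is untested, and is a uniformly random \emph{decoy} from $V_i$ if she is tested. Let $x=x(\tilde b)$.
\item Each tested bidder is privately shown her decoy and her bundle $x_i$. If $\tilde b_i(x_i)\le a_i(x_i)$, she is \emph{bound} to accept. Otherwise she may accept or refuse. Answers are simultaneous. If anyone refuses, nothing is sold and nobody pays.
\item If nobody refuses, $x$ is allocated. A tested bidder pays $\tilde b_i(x_i)$. An untested bidder pays the Vickrey price $\tilde b_i(x_i)-\Delta_i(\tilde b)$.
\end{enumerate}
\end{definition}

With probability $\rho$ there is no audit and no test, and the outcome is that of the Vickrey auction on $b$. In expectation, the audit replaces the discount given in this event by the rebate. It also pays a small \emph{bonus}, worth $\beta$ in expectation for each unit of appraisal. When $a=b$, the audit pays only the bonus.

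\begin{definition}\label{def:confidential}
A signaling protocol for the appraisal auction is \emph{confidential} if, whenever there is a sale, the joint distribution of the signals depends only on the types $\theta$ and the entered bids $\tilde b$. When there is no sale it is unrestricted.
\end{definition}

The protocol that sends no signals, which is the basic setting of~\cite{BILL}, is confidential. So is the protocol that announces all types and all entered bids. In the latter case everyone can compute the appraisal that bidder $i$ is supposed to submit. They cannot check that she submitted it, and they cannot tell an unexpected bid from a decoy.

\subsection{The Welfare Guarantee}

\begin{theorem}\label{thm:main}
Fix any allocation problem as in Section~\ref{sec:prelim} and any $\epsilon\in(0,1)$. The appraisal auction is finite and prior-free, and it has free exit. For every prior, every confidential signaling protocol and every trade mechanism, every BNE of the combined market satisfies
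\[
\wel\ge(1-\epsilon)\,\opt.
\]
\end{theorem}

The guarantee is not obtained by destroying equilibria. If the sets of types, signals and aftermarket actions are finite, the combined market is a finite game with perfect recall, so it has a sequential equilibrium in mixed strategies~\cite{KW82}.

The proof rests on three lemmas, proved in Appendix~\ref{app:main}. They concern any BNE under a confidential protocol and a trade mechanism. They hold for every rebate rule of the form $r_i(b;a_{-i})$, not only for~\eqref{eq:rebate}. Let
\[
w_i=\big(v_i(x_i')-\pi_i\big)\cdot\one\{\text{sale}\}
\]
denote bidder $i$'s payoff from a sale before her auction payment is deducted.

\begin{lemma}[Appraisals cover values]\label{lem:cover}
Almost surely, $a_i(S)\ge v_i(S)$ for all $i$ and $S$.
\end{lemma}

\begin{lemma}[Appraisals are safe to bid]\label{lem:safe}
For almost every type $\theta_i$, with equilibrium appraisal $a_i$, the following holds. If bidder $i$ deviates to the bid $a_i$, she has an aftermarket rule for the sales in which she is untested under which
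\[
\E\big[\,w_i-a_i(x_i)\one\{\text{\rm sale}\}\ \big|\ \theta_i,\ \text{\rm no audit},\ i\text{\rm\ untested}\,\big]\ \ge\ -\frac{\epsilon}{2n}\one\{a_i\ne0\}.
\]
\end{lemma}

The bonus pushes an appraisal up, and being bound to buy at or below one's consumption value costs nothing. This gives Lemma~\ref{lem:cover}. On the other hand, one possible decoy is the appraisal itself. If buying on those terms lost a noticeable amount, the bidder would lower her appraisal and refuse. She can reproduce that test by bidding her appraisal, which gives Lemma~\ref{lem:safe}. Comparing this deviation with equilibrium play gives the third lemma.

\begin{lemma}[Welfare bound]\label{lem:bound}
The equilibrium bids $b$ and appraisals $a$ satisfy
\[
\wel\ \ge\ \rho\,\E\Big[W(b)+\sum_i\big(r_i((a_i,b_{-i});a_{-i})-r_i(b;a_{-i})\big)\Big]-\frac\epsilon2\,\E[W(a)].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
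The auction is finite and depends only on $\X$, $H$ and $\epsilon$. A bidder who submits $b_i=a_i=0$ and refuses whenever she may has zero discount, rebate and bonus, and never pays. So there is free exit.

Replacing $b_i$ by $a_i$ turns $h^i$ into $h^{i+1}$, and these two profiles agree outside coordinate $i$. Hence
\[
r_i((a_i,b_{-i});a_{-i})-r_i(b;a_{-i})=\Delta_i(h^{i+1})-\Delta_i(h^i)=W(h^{i+1})-W(h^i).
\]
The sum over $i$ is $W(a)-W(b)$. Lemmas~\ref{lem:bound} and~\ref{lem:cover} now give
\[
\wel\ge(\rho-\epsilon/2)\,\E[W(a)]\ge(1-\epsilon)\,\E[W(v)].\qedhere
\]
\end{proof}

Integrality of the true values is used only in Lemma~\ref{lem:cover}. For real values in $[0,H]$, its proof gives $a_i\ge\lfloor v_i\rfloor$. The same auction then obtains at least $(1-\epsilon)\opt-n$, a further loss of at most one currency unit per bidder.

\subsection{Extension: Revenue}

We can use the same telescoping to control the seller's receipts. Define
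\[
G_i(t)=W(t)-\sum_{j\le i}\Delta_j(t).
\]
For $\lambda\in(0,1/n]$, replace the rebate~\eqref{eq:rebate} by
\begin{equation}\label{eq:rebate2}
r_i(b;a_{-i})=\Delta_i(h^i)+\lambda\big(G_i(h^i)-G_i(0,h^i_{-i})\big).
\end{equation}

\begin{theorem}\label{thm:revenue}
Fix any allocation problem as in Section~\ref{sec:prelim} and any $\eta>0$. For sufficiently small $\lambda$ and $\epsilon=\lambda^2$, the appraisal auction with rebates~\eqref{eq:rebate2} is finite and prior-free, and it has free exit. For every prior, every confidential signaling protocol and every trade mechanism, every BNE of the combined market satisfies
\[
\wel\ge\opt-\eta\qquad\text{and}\qquad\rev\ge\E[R(v)]-\eta.
\]
\end{theorem}

The proof is in Appendix~\ref{app:revenue}. The new term adds to the welfare bound roughly $\lambda$ times the seller's shortfall from the Vickrey revenue. Welfare cannot exceed $\opt$, so the shortfall must be small.

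\subsection{Application: Multi-Unit Auctions}\label{sec:application}

With $m$ identical units, each bidder sends two schedules of $m$ integers and answers at most one yes-or-no question. The auction of Theorem~\ref{thm:main} solves $O(n)$ welfare maximization problems. Each takes $O(nm^2)$ arithmetic operations by dynamic programming. Under a confidential protocol, a polynomial-time prior-free auction therefore raises the guarantee for the allowance market from $1-1/e$ to $1-\epsilon$, without assuming decreasing marginal values.

The auction has practical costs. It does not charge a uniform price. Audit transfers can be as large as order $nH/\epsilon$. This scaling arises because they must be paid when there is no sale, since a transfer observed before resale could reveal someone else's appraisal. Finally, $\beta$ is exponentially small in $L$, because a decoy has to match an appraisal exactly. Our proof therefore does not cover bidders who ignore very small gains. We leave open whether polynomially large incentives can give the same guarantee.

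\begin{thebibliography}{99}\small

\bibitem{AM92} D.~Abreu and H.~Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. \emph{Econometrica}, 1992.

\bibitem{ADSY10} S.~Agrawal, Y.~Ding, A.~Saberi and Y.~Ye. Correlation robust stochastic optimization. \emph{SODA}, 2010.

\bibitem{AC04} L.~Ausubel and P.~Cramton. Vickrey auctions with reserve pricing. \emph{Economic Theory}, 2004.

\bibitem{BILL} M.~Babaioff, N.~Immorlica, Y.~Li and B.~Lucier. Making auctions robust to aftermarkets. arXiv:2107.05853.

\bibitem{BDM64} G.~Becker, M.~DeGroot and J.~Marschak. Measuring utility by a single-response sequential method. \emph{Behavioral Science}, 1964.

\bibitem{BM09} D.~Bergemann and S.~Morris. Robust virtual implementation. \emph{Theoretical Economics}, 2009.

\bibitem{CS19} G.~Carroll and I.~Segal. Robustly optimal auctions with unknown resale opportunities. \emph{Review of Economic Studies}, 2019.

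\bibitem{CP19} S.~Chassang and G.~Padr\'o i Miquel. Crime, intimidation, and whistleblowing: A theory of inference from unverifiable reports. \emph{Review of Economic Studies}, 2019.

\bibitem{CK06} Y.-K.~Che and J.~Kim. Robustly collusion-proof implementation. \emph{Econometrica}, 2006.

\bibitem{CR85} J.~Cr\'emer and M.~Riordan. A sequential solution to the public goods problem. \emph{Econometrica}, 1985.

\bibitem{CLRT} E.~Cs\'oka, H.~Liu, A.~Rodivilov and A.~Teytelboym. A collusion-proof efficient dynamic mechanism. Working paper.

\bibitem{KMST13} B.~de Keijzer, E.~Markakis, G.~Sch\"afer and O.~Telelis. Inefficiency of standard multi-unit auctions. \emph{ESA}, 2013.

\bibitem{DFKL20} P.~D\"utting, M.~Feldman, T.~Kesselheim and B.~Lucier. Prophet inequalities made easy: Stochastic optimization by pricing nonstochastic inputs. \emph{SIAM Journal on Computing}, 2020.

\bibitem{D20} P.~Dworczak. Mechanism design with aftermarkets: Cutoff mechanisms. \emph{Econometrica}, 2020.

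\bibitem{GT06} R.~Garratt and T.~Tr\"oger. Speculation in standard auctions with resale. \emph{Econometrica}, 2006.

\bibitem{GTZ09} R.~Garratt, T.~Tr\"oger and C.~Zheng. Collusion via resale. \emph{Econometrica}, 2009.

\bibitem{HK08} I.~Hafalir and V.~Krishna. Asymmetric auctions with resale. \emph{American Economic Review}, 2008.

\bibitem{H26} J.~Hartline. Robustness in mechanism design. arXiv:2610.01805.

\bibitem{HSV26} J.~Hartline, A.~Shah and M.~vonAllmen. Robust analysis of first-price auctions with large supply. arXiv:2611.10294.

\bibitem{JL22} Y.~Jin and P.~Lu. First price auction is $1-1/e^2$ efficient. \emph{FOCS}, 2022.

\bibitem{KW82} D.~Kreps and R.~Wilson. Sequential equilibria. \emph{Econometrica}, 1982.

\bibitem{M04} C.~Mezzetti. Mechanism design with interdependent valuations: Efficiency. \emph{Econometrica}, 2004.

\bibitem{N02} N.~Nisan. The communication complexity of approximate set packing and covering. \emph{ICALP}, 2002.

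\bibitem{R12} D.~Rahman. But who will monitor the monitor? \emph{American Economic Review}, 2012.

\bibitem{S18} M.~Safronov. Coalition-proof full efficient implementation. \emph{Journal of Economic Theory}, 2018.

\bibitem{ST13} V.~Syrgkanis and \'E.~Tardos. Composable and efficient mechanisms. \emph{STOC}, 2013.

\end{thebibliography}

\appendix

\section{Missing Proofs for the Appraisal Auction}\label{app:main}

Fix a rebate rule $r_i(b;a_{-i})$, a prior, a confidential protocol, a trade mechanism and a BNE. In every deviation below, the other bidders keep their equilibrium plans.

\subsection{Two Preliminary Facts}

Audit transfers and refusals can reveal information about appraisals. We first show that the aftermarket cannot use this information to change anyone's incentives. Define the \emph{reduced payoff} of a plan for type $\theta_i$ as the conditional expectation of $w_i$ minus her net payment to the seller. It includes the audit transfer. It omits only her aftermarket payoff when there is no sale.

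\begin{lemma}\label{lem:reduced}
Almost every type's equilibrium plan maximizes her reduced payoff.
\end{lemma}

\begin{proof}
Let $N_i(\theta_i)=\E[(v_i(x_i')-\pi_i)\one\{\text{no sale}\}\mid\theta_i]$ under equilibrium play. A bidder observes whether there is a sale, so she could opt out whenever there is none and change nothing else. Hence $N_i\ge0$ almost surely. Without a sale the final allocation is empty, so weak budget balance gives $\sum_i\E[N_i]\le0$. Thus $N_i=0$ almost surely, and the reduced payoff of the equilibrium plan equals its actual payoff.

Now take any other plan, and modify it to opt out when there is no sale. The actual payoff of the modified plan is at least the reduced payoff of the unmodified one, and at most the equilibrium payoff.
\end{proof}

The next fact is the only place where confidentiality is used.

\begin{lemma}\label{lem:same}
Fix the types and the other bidders' tests and decoys. Consider two runs without an audit in which the same bid is entered for bidder $i$ and she does not refuse. The runs may differ in her submitted bid, her appraisal and whether she is tested. Then either both end in a sale or neither does. If both do, they have the same allocation, and the same joint distribution of the signals and the other bidders' aftermarket actions.
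\end{lemma}

\begin{proof}
The runs have the same entered profile $\tilde b$. Every other tested bidder is therefore asked the same question and gives the same answer. In a sale, the allocation and the other bidders' payments are determined by $\tilde b$ and by which of them were tested. The signals have the same distribution by Definition~\ref{def:confidential}. So the other bidders apply the same rules to identically distributed observations.
\end{proof}

In particular, changing $a_i$ affects bidder $i$'s reduced payoff only through her bonus and through the tests that she is bound to accept. Recall that her rebate does not depend on $a_i$.

\subsection{Proof of Lemma~\ref{lem:cover}}

Suppose that a type has $a_i(S)<v_i(S)$ for some $S$. Let her raise $a_i(S)$ by one, to a number $k\le v_i(S)$. She becomes bound in the tests with bundle $S$ and price $k$. In any such test that she previously refused, let her opt out of the aftermarket. Keep the rest of her plan unchanged.

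Each newly accepted test contributes at least $v_i(S)-k\ge0$ to her reduced payoff if there is a sale, and zero otherwise. Previously it contributed zero. By Lemma~\ref{lem:same}, all other sales contribute as before. Her expected bonus rises by $\beta>0$. So her reduced payoff strictly increases, and by Lemma~\ref{lem:reduced} such types have probability zero.\qed

\subsection{Proof of Lemma~\ref{lem:safe}}

Fix a type whose plan maximizes her reduced payoff, and write $t=a_i$ for her equilibrium appraisal. Let $T$ be the event that there is no audit and she is tested with decoy $t$. This event is independent of the types and of the other bidders' tests and decoys. Its probability is $\delta(1-\delta)/|V_i|\ge q$.

For each bundle $S$ with $t(S)\ge1$, define
\[
g(S)=\E\big[(w_i-t(S))\,\one\{\text{sale},\ x_i=S\}\ \big|\ \theta_i,\ T\big]
\]
under her equilibrium plan. She is bound to accept the test with decoy $t$ and bundle $S$, since its price equals her appraisal.

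Consider the following deviation. She lowers her appraisal of $S$ by one, and she refuses the test with decoy $t$ and bundle $S$. In every other test she gives the same answer as before, accepting voluntarily where she is no longer bound. Her bid and her aftermarket actions are unchanged. By Lemma~\ref{lem:same}, her reduced payoff changes by exactly $-\beta-\Pr[T]\,g(S)$. This cannot be positive, so
\begin{equation}\label{eq:g}
g(S)\ \ge\ -\frac{\beta}{q}=-\frac{\epsilon}{2nL}.
\end{equation}

Now suppose that she bids $t$, is untested, and receives $S$ in a sale. If $t(S)\ge1$, let her take the aftermarket action that her equilibrium plan prescribes after a test with decoy $t$, payment $t(S)$, and the allocation and signal that she actually sees. By Lemma~\ref{lem:same}, these sales contribute exactly $g(S)$ to the conditional expectation in Lemma~\ref{lem:safe}. If $t(S)=0$, let her opt out, which contributes a nonnegative amount. There are at most $L$ bundles with $t(S)\ge1$, and there are none if $t=0$. Summing~\eqref{eq:g} over them proves the lemma.\qed

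\subsection{Proof of Lemma~\ref{lem:bound}}

Let $I_i$ indicate that there is no audit and bidder $i$ is untested. Abbreviate $r_i=r_i(b;a_{-i})$ and $r_i'=r_i((a_i,b_{-i});a_{-i})$.

Let each type of bidder $i$ deviate as follows. She bids $a_i$, and she uses the rule of Lemma~\ref{lem:safe} when untested. She keeps her appraisal and all of her behavior when tested. Her submitted bid is not used when she is tested, so by Lemma~\ref{lem:same} her reduced payoff from tests does not change. Her bonus does not change either. We compare the remaining parts of her reduced payoff, averaged over her types.

\emph{In equilibrium.} Vickrey prices are nonnegative by~\eqref{eq:discount}. The event of no audit and no tests has probability $\rho$ and is independent of the types. Counting her Vickrey payment only in that event, the remaining parts are at most
\begin{align*}
&\E[w_iI_i]-\rho\,\E\big[b_i(x_i(b))-\Delta_i(b)\big]+\rho\,\E\big[r_i-\Delta_i(b)\big]\\
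&\qquad=\E[w_iI_i]-\rho\,\E\big[b_i(x_i(b))-r_i\big].
\end{align*}

\emph{Under the deviation.} When untested in a sale, she pays $a_i(x_i)$ less a nonnegative discount. With no audit and no tests, that discount is $\Delta_i(a_i,b_{-i})$. (This is zero if the chosen allocation is empty.) By Lemma~\ref{lem:safe}, the remaining parts are at least
\begin{align*}
&-\frac{\epsilon}{2n}\Pr[a_i\ne0]+\rho\,\E\big[\Delta_i(a_i,b_{-i})\big]+\rho\,\E\big[r_i'-\Delta_i(a_i,b_{-i})\big]\\
&\qquad=\rho\,\E[r_i']-\frac{\epsilon}{2n}\Pr[a_i\ne0].
\end{align*}

By Lemma~\ref{lem:reduced}, the first quantity is at least the second. If $a_i\ne0$ then $W(a)\ge1$, because every bundle in $X_i$ occurs in a feasible allocation. Therefore
\begin{equation}\label{eq:perbidder}
\E[w_iI_i]\ \ge\ \rho\,\E\big[b_i(x_i(b))+r_i'-r_i\big]-\frac{\epsilon}{2n}\,\E[W(a)].
\end{equation}

A bidder knows when she has been tested, and she could opt out after every test without affecting her auction payments. Hence $\E[w_i(1-I_i)]\ge0$ in equilibrium. Weak budget balance gives $\wel\ge\sum_i\E[w_i]$, and so $\wel\ge\sum_i\E[w_iI_i]$. Summing~\eqref{eq:perbidder} over $i$ and using $\sum_ib_i(x_i(b))=W(b)$ completes the proof.\qed

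\section{Proof of Theorem~\ref{thm:revenue}}\label{app:revenue}

The rebate~\eqref{eq:rebate2} does not depend on $a_i$, so Lemmas~\ref{lem:cover}--\ref{lem:bound} apply. It vanishes when $b_i=0$, so there is free exit. Put
\[
K=nH,\qquad Q=W(b)-\sum_i\Delta_i(h^i).
\]
By~\eqref{eq:discount}, $0\le G_i\le W\le K$ and $Q\le K$.

Since $G_n=R$, $G_1=W-\Delta_1$ and $G_{i-1}-G_i=\Delta_i$, we have
\[
\sum_{i=1}^n\big(G_i(h^{i+1})-G_i(h^i)\big)=G_n(a)-G_1(b)+\sum_{i=2}^n\Delta_i(h^i)=R(a)-Q.
\]
The term $G_i(0,h^i_{-i})$ does not depend on $b_i$, so it cancels in Lemma~\ref{lem:bound}. That lemma therefore gives
\[
\wel\ge\rho\,\E\big[W(a)+\lambda R(a)-\lambda Q\big]-\epsilon K/2.
\]
The function
\[
W(t)+\lambda R(t)=\big(1-\lambda(n-1)\big)W(t)+\lambda\sum_iW(0,t_{-i})
\]
is nondecreasing in $t$, because $\lambda\le1/n$. So Lemma~\ref{lem:cover} yields
\begin{equation}\label{eq:both}
\wel\ge\rho\,\opt+\rho\lambda\,\E[R(v)-Q]-\epsilon K/2\ \ge\ \opt+\rho\lambda\,\E[R(v)-Q]-\epsilon K.
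\end{equation}
As $R(v)\ge0$ and $Q\le K$, it follows that $\wel\ge\opt-(\epsilon+\lambda)K$.

Since $\wel\le\opt$, inequality~\eqref{eq:both} also gives $\rho\,\E[Q]\ge\rho\,\E[R(v)]-\epsilon K/\lambda$. Outside an audit all payments to the seller are nonnegative, and with probability $\rho$ they total $R(b)$. The expected bonuses total at most $n\beta LH\le\epsilon K/2$. Hence
\begin{align*}
\rev&\ge\rho\,\E[R(b)]-\rho\sum_i\E\big[r_i-\Delta_i(b)\big]-\epsilon K/2\\
&=\rho\,\E\Big[W(b)-\sum_ir_i\Big]-\epsilon K/2\\
&\ge\rho\,\E[Q]-\lambda nK-\epsilon K/2\\
&\ge\E[R(v)]-(\epsilon+\epsilon/\lambda+\lambda n)K.
\end{align*}
With $\epsilon=\lambda^2$, both errors are at most $(n+2)\lambda K$. This is at most $\eta$ for small enough $\lambda$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a finite auction for the market of Example~\ref{ex:partitions}.

\paragraph{An equilibrium without resale.}
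Draw the labels $d_1,\dots,d_k$ independently and uniformly. The auction alone is then a finite Bayesian game, so it has a BNE $\sigma$. Let $\alpha_0,\dots,\alpha_k$ be the actions played in it, which are independent. Let $B$ be the event that bidder $0$ receives all items, and let $g=\Pr[B]$.

Satisfied bidders share a label. Their number is therefore at most one plus the number of pairs with equal labels, and its expectation is at most $1+\binom k2/D\le2$. So the welfare of $\sigma$ is at most $g\ell+2$, while the optimum is at least $\ell$. If $g<24/\ell$, the theorem holds with the aftermarket in which nothing happens. From now on assume $g\ge24/\ell$.

\paragraph{The cost of imitation.}
For $i\in[k]$, let $u_i(\alpha;d)$ be the expected auction payoff of label $d$ from action $\alpha$ against $\sigma_{-i}$. Let $U_i(d)=\max_\alpha u_i(\alpha;d)$, and let $y_i(d)$ be the probability under $\sigma$ that $i$ is satisfied given label $d$. We have $\sum_i\E[y_i(d_i)]\le2$, so some label $d^*$ has $\sum_iy_i(d^*)\le2$.

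Any label can copy the strategy of $d^*$, making the same payments and receiving nonnegative value. Therefore
\begin{equation}\label{eq:copy}
U_i(d^*)\le U_i(d)+y_i(d^*)\qquad\text{for all }d.
\end{equation}
Let $c_i(\alpha)=U_i(d^*)-u_i(\alpha;d^*)\ge0$ be the cost to label $d^*$ of playing $\alpha$. Values are nonnegative, so $\E[u_i(\alpha_i;d^*)]\ge\E[U_i(d_i)-y_i(d_i)]$. Together with~\eqref{eq:copy}, this gives
\begin{equation}\label{eq:cost}
\sum_{i\in[k]}\E[c_i(\alpha_i)]\le\sum_{i\in[k]}\big(y_i(d^*)+\E[y_i(d_i)]\big)\le4.
\end{equation}
An action $\alpha$ played with positive probability is optimal for some label $d$. So $u_i(\alpha;d^*)\ge U_i(d)-1$, and~\eqref{eq:copy} gives $c_i(\alpha)\le2$.

\paragraph{A second prior.}
Call an action $\alpha$ of bidder $i\in[k]$ \emph{good} if it has positive probability and $\Pr[B\mid\alpha_i=\alpha]\ge g/2$. Let $N$ be the number of bidders in $[k]$ whose action is not good. By independence, the variables $\Pr[B\mid\alpha_i]-g$ are the projections of $\one_B-g$ onto mutually orthogonal subspaces of $L^2$. Their variances therefore sum to at most $\var(\one_B)\le g$. Chebyshev's inequality gives
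\begin{equation}\label{eq:bad}
\E[N]\le4/g.
\end{equation}

Now let each bidder $i\in[k]$ draw $(d_i,\alpha_i)$ as under $\sigma$. Her \emph{true label} is $d^*$ if $\alpha_i$ is good, and $d_i$ otherwise. This defines an independent prior over true labels. Her strategy is to draw $\alpha_i$ from its conditional distribution given her true label. Bidder $0$ plays as in $\sigma$. The action profile has the same distribution as before.

\paragraph{The aftermarket.}
Let $J$ be the set of bidders in $[k]$ who have true label $d^*$ and played a good action. Under the proposed strategies, $|J|=k-N$. Let $C$ be the event that
\[
B\text{ occurs},\qquad |J|\ge k/2,\qquad\text{and}\qquad\sum_{j\in J}c_j(\alpha_j)\le2+32/g.
\]
Condition on a good action $\alpha_i=\alpha$. By independence, Markov's inequality and~\eqref{eq:bad}, the second requirement fails with probability at most $8/(gk)\le g/8$. By~\eqref{eq:cost} and $c_i(\alpha)\le2$, the third fails with probability at most $g/8$. Hence
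\[
P_i(\alpha):=\Pr[C\mid\alpha_i=\alpha]\ge g/4.
\]
On $C$, set $\gamma_i=c_i(\alpha_i)/P_i(\alpha_i)$ for $i\in J$. Since $g\ge24/\ell$ and $\ell\ge4$,
\[
\sum_{i\in J}\gamma_i\le\frac4g\Big(2+\frac{32}{g}\Big)\le\frac{136}{g^2}\le\frac k4\le|J|-\ell.
\]
So $\phi=\sum_{i\in J}\gamma_i/(|J|-\ell)$ lies in $[0,1]$. Consider the following trade on $C$. With probability $\phi$, bidder $0$ hands $S_{i,d^*}$ to every $i\in J$. In any case each $i\in J$ pays $\phi-\gamma_i$, and bidder $0$ receives $\phi\ell$. The payments sum to zero. Each $i\in J$ gains $\gamma_i$ in expectation, and every other bidder gains zero.

The trade mechanism asks each bidder either to opt out or to describe all true labels and auction actions. If all bidders give the same description, and this description and the actual allocation satisfy $C$, it executes the corresponding trade. Otherwise it does nothing. This mechanism satisfies Definition~\ref{def:trade}.

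\paragraph{Equilibrium.}
Under full disclosure, let every bidder describe the true labels and actions correctly. This is a best response after every history, because a unilateral change can only cancel a trade from which she weakly gains.

Now consider the auction stage. A bidder with true label $d^*$ who plays a good action $\alpha$ earns
\[
u_i(\alpha;d^*)+P_i(\alpha)\cdot\frac{c_i(\alpha)}{P_i(\alpha)}=U_i(d^*).
\]
Any other action brings no gain in the aftermarket, so it earns at most $U_i(d^*)$. Her strategy uses such an action only when $\sigma$ prescribes it for label $d^*$, and it then earns exactly $U_i(d^*)$. Bidder $0$, and a bidder with any other true label, gains nothing in the aftermarket whatever she plays. Each of them uses only actions that are optimal for her under $\sigma$. So we have a perfect Bayesian equilibrium.

\paragraph{Welfare.}
The seller's revenue and bidder $0$'s payoff are the same as under $\sigma$. By~\eqref{eq:copy}, the other bidders' total expected payoff exceeds its value under $\sigma$ by at most $\sum_iy_i(d^*)\le2$. The aftermarket is exactly budget balanced, so
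\[
\wel\le(g\ell+2)+2\le\ell+4\le2\ell.
\]
All bidders in $J$ can be satisfied together, so $\opt\ge k-\E[N]\ge\ell^2-\ell/6\ge\ell^2/2$. Thus $\wel\le(4/\ell)\,\opt$.\qed

\end{document}
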